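# Market dominance and niche loyalty among any number of double auctions: Steady states at large intensity of choice

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

When traders can choose among many venues, do their choices sustain several of them or only one? Nicole, Alorić and Sollich asked this in a model of traders who learn by reinforcement which double auction to visit. They explored three markets numerically and made conjectures about the general case. We answer the question for the steady states of their model with an infinite population, any number $M$ of markets and $C$ of trader classes, and a sufficiently large intensity of choice. In this regime traders select the market where they trade most often, which need not be the one that pays them most. It follows that, for every memory length of at least two rounds, at most two markets keep a non-vanishing share if the biases are distinct, and only one does if they are generic. For generic biases we also classify the steady states in the long memory limit. We determine which markets can dominate, which of the others keep a loyal niche, and how large their shares are. The number of loyalty groups is then at most $M+C-1$, which proves and sharpens the conjectured bound $M+C$ in this regime. Equality holds on an open set of parameters, where all $M$ markets keep loyal traders.

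## 2 Introduction

Whether competition between trading venues ends in consolidation or fragmentation is an old question. Fragmentation is often attributed to differences in traders' needs [2], and equilibrium models show that it can also be sustained by traders avoiding the crowded side of a market [3]. A third explanation is learning. Alorić *et al.* [4] found that traders who merely reinforce past successes split into groups with lasting loyalties to different double auctions. For two markets, Alorić and Sollich [5] found that such states become metastable at long memory, and Nicole and Sollich [6] compared the outcome of learning with Nash equilibria.

Our starting point is the extension to several markets by Nicole, Alorić and Sollich [1]. They computed the weights of the loyalty groups by numerically minimising the Freidlin–Wentzell action of a Fokker–Planck approximation. With three unequal markets they usually found one dominant market, and never more than two with loyalty groups that survive the long memory limit. They conjectured that a fair or nearly fair market can suppress fragmentation. By counting equations and unknowns they also conjectured that, without symmetries, $M$ markets and $C$ classes support at most $M+C$ loyalty groups. The obstacle to a general theory is that with three or more markets the dynamics of a trader has no detailed balance, so no formula for the weights was available.

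We remove this obstacle for large intensity of choice $\beta$, working with the exact learning rule and an infinite population. Theorem 1 gives the weights on the logarithmic scale: each is a power of the probability of failing to trade at the corresponding market. Theorem 2 deduces that at most two differently biased markets, and generically one, keep a non-vanishing share in any steady state. For generic biases and long memory, Theorem 3 classifies the steady states and Theorem 4 gives the sharp bound on the number of loyalty groups. Market share and loyalty turn out to behave differently. One market takes almost all traders, yet every one of its competitors may keep a loyal clientele.

The learning rule is essentially that of the fish market model of Weisbuch *et al.* [7]. Rigorous work on related rules includes that of Pemantle and Skyrms [8] on trapping under discounted reinforcement, and that of Xu and Yun [9], whose forgetful agent chooses in proportion to remembered rewards and favours high reward rates. That learning from one's own payoffs can favour safe options is known from Sarin and Vahid [10] and from the hot stove effect [11], and Theorem 1 is a result in this spirit. The idea of finding weights by balancing rare transitions between peaks is taken from [1, 6]. We carry it out with a Lyapunov function and explicit transition paths.

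## 3 Agent based model

We use the model of [1] with $M\ge2$ markets, in the limit of infinitely many traders.

***Traders.*** There are $C\ge2$ classes. Class $c$ makes up a fraction $\phi_c>0$ of the population. In each round its members buy with probability $p_c$ and sell otherwise, where $0<p_1<\dots<p_C<1$. We write $\bar p=\sum_c\phi_cp_c$. A buyer draws a fresh bid $b\sim\mathcal N(\mu_b,\sigma_b^2)$ and a seller a fresh ask $a\sim\mathcal N(\mu_a,\sigma_a^2)$, with $\mu_b>\mu_a$ and $\sigma_a,\sigma_b>0$.

***Markets.*** Market $m$ has a bias $\theta_m\in[0,1]$ and trades at the price $\pi_m=\mu_a+\theta_m(\mu_b-\mu_a)$. Bids and asks are valid with probabilities $Q_m^b=\mathbb P(b>\pi_m)$ and $Q_m^a=\mathbb P(a<\pi_m)$. Valid orders are paired at random until one side runs out. Suppose a fraction $z$ of the visitors are buyers. The number of trades per visitor, and the probability that a visitor with buying preference $p$ trades, are then

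$$V_m(z)=\min\{zQ_m^b,(1-z)Q_m^a\},\qquad T_m(p,z)=V_m(z)\left(\frac pz+\frac{1-p}{1-z}\right).\tag{1}$$

The score $S$ is $b-\pi_m$ for a buyer who trades, $\pi_m-a$ for a seller who trades, and zero otherwise. Its mean is

$$\mathcal P_m(p,z)=V_m(z)\left(\frac pzG_m^b+\frac{1-p}{1-z}G_m^a\right),\tag{2}$$

where $G_m^b=\mathbb E[b-\pi_m\mid b>\pi_m]$ and $G_m^a=\mathbb E[\pi_m-a\mid a<\pi_m]$.

We call $v_m=V_m(\bar p)$ the *volume* of market $m$. For fixed $z$, $V_m(z)$ is the minimum of a strictly decreasing and a strictly increasing function of $\theta_m$, so it takes each value for at most two biases. In particular the volumes are pairwise distinct for *generic* biases, meaning on an open set of full measure.

***Learning rules.*** A trader holds attractions $A\in[0,\infty)^M$, visits market $m$ with probability $g_m(A)$, and updates using the score obtained there:

$$g_m(A)=\frac{e^{\beta A_m}}{\sum_je^{\beta A_j}},\qquad A\mapsto(1-r)A+rS\,e_m.\tag{3}$$

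Here $e_m$ is the $m$-th unit vector and $1/r$ is the memory length. We assume $0<r\le1/2$ throughout.

***Steady states.*** Fix buyer fractions $z=(z_1,\dots,z_M)\in[p_1,p_C]^M$. For each class, (3) is then a Markov chain. By Lemma 1 below it has a unique stationary law $\nu_c$, which is continuous in $z$. Put $\bar g_{cm}=\int g_m\,d\nu_c$. The *share* of market $m$ is $N_m=\sum_c\phi_c\bar g_{cm}>0$. We have a *steady state* when the buyer fractions reproduce themselves:

$$B_m(z):=\sum_c\phi_c\,\bar g_{cm}\,(p_c-z_m)=0\qquad\text{for all }m.\tag{4}$$

Summing over $m$ gives $\sum_mN_mz_m=\bar p$. Steady states exist by Brouwer's theorem, applied to the map $z\mapsto(z_m+B_m/N_m)_m$.

## 4 Analysis

We begin with one trader who faces fixed score laws $S_1,\dots,S_M\ge0$. We assume only that, for some $\kappa\in(0,1)$, each $S_m$ has a density at most $1/\kappa$ on $(0,\infty)$ and satisfies

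$$q_m:=\mathbb P(S_m=0)\ge\kappa,\quad\mathbb P(1\le S_m\le2)\ge\kappa,\quad\mathbb P(S_m\ge s)\ge e^{-s^2/\kappa}\ \ (s\ge1),\quad\mathbb Ee^{\kappa S_m^2}\le2.\tag{5}$$

The scores of Section 3 are mixtures of an atom at zero and two truncated Gaussians. They meet these assumptions with a single $\kappa$ for all classes and all $z$, and $q_m=1-T_m(p_c,z_m)$.

We use the scales

$$\lambda=-\log(1-r),\qquad\ell=\max\{\beta^{1/3},r\beta\},\qquad\Lambda=\frac{\log\ell}{\lambda},\qquad d=\frac{\log\ell}{\ell}.$$

Let $|A|=\sum_jA_j$ and $D_m(A)=A_m-\sum_{j\ne m}A_j$. A trader is *loyal* to $m$ if $A$ lies in $U_m=\{D_m>d\}$. For $\beta>1$ the closures of these sets are disjoint, since $D_m+D_k\le0$ for $m\neq k$. Note also that

$$g_j(A)\le e^{-\beta D_m(A)}\qquad(j\ne m).\tag{6}$$

**Lemma 1.** *The chain (3) has a unique stationary law $\nu$. It satisfies $\int e^{|A|/r}d\nu\le e^{R_0/r}$, where $R_0=\log2+1/(4\kappa)$. For the scores of Section 3, $\nu$ is weakly continuous in $z$, and each $\nu(U_m)$ is continuous in $z$.*

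The proof is in Appendix A.

### 4.1 Peak weights

Write $\omega_m=\nu(U_m)$, $\omega_0=1-\sum_{m\ge1}\omega_m$ and $\bar g_m=\int g_m\,d\nu$.

**Theorem 1.** *Fix $M$ and $\kappa$. As $\beta\to\infty$, uniformly in $r\in(0,1/2]$ and in score laws satisfying the assumptions above,*

$$\log\frac{\omega_m}{\omega_k}=\Lambda\left(\log\frac{q_k}{q_m}+o(1)\right)\tag{7}$$

*for all markets $m,k$. For large $\beta$, moreover, $\omega_0\le e^{-\kappa\Lambda/2}$ and $|\bar g_m-\omega_m|\le\omega_0+Me^{-\beta d}$.*

The proof is in Appendix B. The mechanism is that a loyal trader can be won over only after all her attractions have decayed to about $1/\ell$. This takes about $\Lambda$ consecutive rounds without a trade, which has probability $q_m^\Lambda$. The size of her gains matters only at lower order.

The Fokker–Planck approximation of [1] depends on the scores only through their first two moments. These do not determine $q_m$, so that approximation cannot reproduce (7) in general.

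### 4.2 Long memory limit

A *long memory steady state* is a limit of steady states $(z,\nu_1,\dots,\nu_C)$ along a sequence $r\to0$ with $\beta$ fixed. Such limits exist by the moment bound of Lemma 1, and they satisfy (4). For $r\le\beta^{-2/3}$ the sets $U_m$ do not depend on $r$.

**Lemma 2.** *Let $\beta$ be large. Suppose that along a sequence $r\to0$ the buyer fractions, which need not satisfy (4), converge to $z$, and the stationary laws of class $c$ converge to $\nu_c$. Then $\nu_c=\sum_m\omega_{cm}\delta_{A^{cm}}$, where $A^{cm}\in U_m$ and $\omega_{cm}$ is the limit of the weight of $U_m$. As $\beta\to\infty$, uniformly in $z$,*

$$g_j(A^{cm})=(1+o(1))\,e^{-\beta\mathcal P_m(p_c,z_m)}\qquad(j\ne m).\tag{8}$$

The proof is in Appendix A. As in [1], a *loyalty group* is a peak that survives the limit, that is, a pair $(c,m)$ with $\omega_{cm}>0$.

We will argue along sequences of long memory steady states with $\beta\to\infty$. After passing to a subsequence, the set of loyalty groups is constant and $z$ converges to some $\zeta$. Then

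$$T_m(p_c,\zeta_m)=\max_kT_k(p_c,\zeta_k)\qquad\text{for every loyalty group }(c,m).\tag{9}$$

Otherwise, for large $\beta$ in the sequence and some $k$, the bracket in (7) would stay below a negative constant as $r\to0$. Since $\Lambda\to\infty$, this would give $\omega_{cm}=0$.

## 5 Competition between markets with different biases

From now on the markets and the population are fixed. All constants, including thresholds for $\beta$, may depend on them.

### 5.1 At most two markets keep a share

**Theorem 2.** *There are $\beta_0,c_0>0$ such that, for $\beta\ge\beta_0$ and $0<r\le1/2$, in every steady state all markets with*

$$N_m>\beta^{-c_0\min\{1/r,\ \beta^{2/3}\}}\tag{10}$$

*have the same volume. If the biases are distinct, there are at most two such markets. If the volumes are distinct, there is only one.*

*Proof.* Fix $\epsilon\in(0,\kappa)$. Put $L=\min\{1/r,\beta^{2/3}\}\log\beta$ and $c_0=\epsilon/20$, and note that $\Lambda\ge L/6$ and $\beta d\ge L/3$.

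Call class $c$ *misplaced* at $m$ if $T_k(p_c,z_k)>T_m(p_c,z_m)+\epsilon$ for some $k$. Then $\log(q_k/q_m)\le-\epsilon$, so for large $\beta$ Theorem 1 gives

$$\bar g_{cm}\le e^{-\epsilon\Lambda/2}+e^{-\kappa\Lambda/2}+Me^{-\beta d}\le\epsilon e^{-c_0L}.$$

Call $m$ *large* if it satisfies (10), that is, if $N_m>e^{-c_0L}$. At most a fraction $\epsilon$ of the visitors of a large market are misplaced.

Now average $T_k(p_c,z_k)-T_m(p_c,z_m)$ over the visitors of a large market $m$. Both terms are affine in $p_c$, and by (4) the visitors have mean preference $z_m$. Hence, for every $k$,

$$T_k(z_m,z_k)\le T_m(z_m,z_m)+2\epsilon=2V_m(z_m)+2\epsilon.\tag{11}$$

On the other hand, (1) gives the identity

$$T_k(z_m,z_k)\,T_m(z_k,z_m)=V_m(z_m)V_k(z_k)\left(4+\frac{(z_m-z_k)^2}{z_m(1-z_m)z_k(1-z_k)}\right).\tag{12}$$

Let $m$ and $k$ both be large. Multiply (11) by the same inequality with $m$ and $k$ exchanged, and compare with (12). The $V_j$ are bounded away from zero on $[p_1,p_C]$, so $|z_m-z_k|=O(\sqrt\epsilon)$.

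The markets that are not large have total share $o(1)$, and $\sum_jN_jz_j=\bar p$. For large $\beta$, every large market therefore has $z_m=\bar p+O(\sqrt\epsilon)$. The functions in (1) are Lipschitz, so (11) gives $v_k\le v_m+O(\sqrt\epsilon)$ for large $m$ and $k$. The reverse inequality holds by symmetry. The implied constants do not depend on $\epsilon$, $\beta$ or $r$. We choose $\epsilon$ so that this error is smaller than every non-zero difference of volumes, and obtain $v_m=v_k$.

The last two assertions follow because at most two biases give the same volume. ∎

The proof also applies if each class has its own $\beta\ge\beta_0$ and $r\le1/2$, with the right side of (10) replaced by its maximum over the classes. So the differences in learning parameters proposed for study in [1] do not restore coexistence in this regime.

The number two cannot be lowered. Take $M=2$, $\theta_2=1-\theta_1\neq\theta_1$, $\sigma_a=\sigma_b$ and a population symmetric under $p\mapsto1-p$. The Brouwer map of Section 3 preserves the segment $z_2=1-z_1$, and a fixed point on it has $N_1=N_2=1/2$. Distinct biases are also needed: for identical markets, $z_m=\bar p$ is always a steady state with equal shares.

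### 5.2 Which market dominates, and what the others keep

Fix a market $w$ whose volume differs from all the others. We say that $w$ *dominates* a long memory steady state if it has the largest share. The mean score $\mathcal P_w(p,\bar p)$ is affine in $p$. If it is constant, we call $w$ *neutral*. An example is the fair market $\theta_w=1/2$ when $\bar p=1/2$ and $\sigma_a=\sigma_b$.

If $w$ is not neutral, let $t$ be the class with the lowest value of $\mathcal P_w(p_c,\bar p)$ and $h$ the class with the highest, so that $\{t,h\}=\{1,C\}$. For $m\ne w$ define

$$H_m(z)=T_m(p_h,z)-T_w(p_h,\bar p).$$

By (1), $H_m$ increases strictly up to $z_m^*=Q_m^a/(Q_m^a+Q_m^b)$ and decreases strictly afterwards. Also, $H_m(\bar p)$ has the sign of $v_m-v_w$. Let $J$ be the closed interval with endpoints $\bar p$ and $p_t$. Let $Z_m$ consist of the zeros of $H_m$ in $J$, together with $p_t$ if $H_m(p_t)<0$. This set has at most three points.

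We call $w$ *regular* if it is not neutral and $H_m(p_t)\ne0\ne H_m(z_m^*)$ for all $m\ne w$. For generic biases every market is regular. Indeed, $G_w^b/G_w^a$ is strictly decreasing in $\theta_w$, so at most one bias is neutral. Given $\theta_m$ and $t$, each of the other excluded equalities fixes the value of $v_w$.

**Theorem 3.** *Let $v_w\ne v_m$ for all $m\ne w$, and let $\delta>0$. For all sufficiently large $\beta$, the long memory steady states dominated by $w$ are as follows.*

*(a) Every class has a loyalty group at $w$, and every other market has at most one loyalty group.*

*(b) Suppose $w$ is regular. For each $m\ne w$ there is a point $\zeta_m\in Z_m$ such that:*

- *$|z_m-\zeta_m|<\delta$;*
- *market $m$ has no loyalty group if $\zeta_m=p_t$, and has one of class $h$ otherwise;*
- *its share $N_m$ is within a factor $1\pm\delta$ of*

$$\phi_t\,\frac{p_t-p_h}{\zeta_m-p_h}\,e^{-\beta\mathcal P_w(p_t,\bar p)}.\tag{13}$$

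*Conversely, every choice of points $\zeta_m\in Z_m$ occurs in such a state. In particular, $w$ can dominate if and only if no market $m$ has both $v_m>v_w$ and $H_m(p_t)>0$.*

*(c) Suppose $w$ is neutral. Then $w$ can dominate if and only if it has the largest volume. When it dominates, no other market has a loyalty group.*

In words, the class that earns least at the dominant market explores most, and so supplies the casual visitors of all the other markets. A niche forms where members of the opposite class find enough trading partners among these visitors.

*Proof.* The states whose existence is asserted are constructed in Appendix C. For the other assertions it suffices to consider a sequence of states dominated by $w$, with $\beta\to\infty$, a constant set of loyalty groups and $z\to\zeta$.

By Theorem 2, $N_w\to1$. Hence $\zeta_w=\bar p$ and $\omega_{cw}\to1$ for every $c$. For $m\ne w$ consider

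$$W_m(p)=\frac{T_m(p,\zeta_m)}{T_w(p,\bar p)}=\frac{V_m(\zeta_m)}{v_w}\cdot\frac{p/\zeta_m+(1-p)/(1-\zeta_m)}{p/\bar p+(1-p)/(1-\bar p)}.\tag{14}$$

By (9), $W_m(p_c)\le1$ for all $c$, with equality if $(c,m)$ is a loyalty group. The function $W_m$ is strictly decreasing if $\zeta_m>\bar p$ and strictly increasing if $\zeta_m<\bar p$. If $\zeta_m=\bar p$, it equals $v_m/v_w\ne1$. So market $m$ has at most one group, which proves (a). If it has one, of class $c$, then

$$c\in\{1,C\}\quad\text{and}\quad\bar p\text{ lies strictly between }p_c\text{ and }\zeta_m.\tag{15}$$

Next put

$$\tau_c=e^{-\beta\mathcal P_w(p_c,z_w)},\qquad\tau=\max_c\tau_c\le e^{-\kappa\beta},\qquad\Omega=\sum_c\sum_{m\ne w}\omega_{cm}.$$

For any limit as in Lemma 2 we have $\bar g_{cm}=\sum_k\omega_{ck}g_m(A^{ck})$, so (8) gives

$$\bar g_{cm}=\omega_{cm}+\tau_c+o(\tau+\Omega)\qquad(m\ne w).\tag{16}$$

Insert this in (4). For each $m\ne w$ at most one $\omega_{cm}$ is non-zero, and by (15) its coefficient $p_c-z_m$ stays away from zero. Thus $\omega_{cm}=O(\tau)+o(\Omega)$, and so $\Omega=O(\tau)$. It follows that $z_w-\bar p=O(\tau)$, and hence that $\tau_c=(1+o(1))e^{-\beta\mathcal P_w(p_c,\bar p)}$. Equation (4) becomes

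$$\sum_c\phi_c(\omega_{cm}+\tau_c)(p_c-\zeta_m)=o(\tau).\tag{17}$$

Let $p_*$ be the limit of $\sum_c\phi_c\tau_cp_c/\sum_c\phi_c\tau_c$. It equals $\bar p$ if $w$ is neutral, and $p_t$ otherwise. By (17), $\zeta_m=p_*$ if $m$ has no group. If $m$ has a group of class $c$, then $\zeta_m$ lies weakly between $p_c$ and $p_*$.

If $w$ is neutral, the second alternative contradicts (15). So $m$ has no group, $\zeta_m=\bar p$, and $W_m\le1$ gives $v_m<v_w$.

Now let $w$ be regular. If $m$ has no group, then $\zeta_m=p_t$ and $H_m(p_t)\le0$, and regularity makes this inequality strict. If $m$ has a group, then (15) forces $c=h$ and $\zeta_m\in J$. Equation (9) gives $H_m(\zeta_m)=0$, so $\zeta_m\ne p_t$. In both cases $\zeta_m\in Z_m$. Since $\tau_c=o(\tau)$ for $c\ne t$, equations (16) and (17) read

$$N_m=\phi_t\tau+\phi_h\omega_{hm}+o(\tau),\qquad\phi_h\omega_{hm}(\zeta_m-p_h)=\phi_t\tau(p_t-\zeta_m)+o(\tau).$$

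These give (13).

Finally, $H_m$ is unimodal and non-zero at the ends of $J$. So $Z_m$ is empty exactly when $H_m$ is positive at both ends, which is the stated criterion. ∎

### 5.3 Examples

Take $\mu_b-\mu_a=\sigma_a=\sigma_b=1$ and any population with $p_1=0.2$, $p_C=0.8$ and $\bar p=1/2$. Let $\Phi$ be the standard normal distribution function. If $\theta_w<1/2$, then $2v_w=\Phi(\theta_w)$ and buyers gain more per trade than sellers. Thus $p_t=0.2$, $p_h=0.8$ and

$$H_m(p_t)=0.85\,\Phi(1-\theta_m)-\Phi(\theta_w).$$

We need the following values, rounded to three decimals.

| $x$ | 0.3 | 0.35 | 0.5 | 0.65 | 0.7 | 1 |
|---|---|---|---|---|---|---|
| $\Phi(x)$ | 0.618 | 0.637 | 0.691 | 0.742 | 0.758 | 0.841 |
| $0.85\,\Phi(x)$ | 0.525 | 0.541 | 0.588 | 0.631 | 0.644 | 0.715 |

All statements below concern long memory steady states at sufficiently large $\beta$.

***All markets keep loyal traders.*** Let $\theta_1=0.35$, and let $\theta_2,\dots,\theta_M$ be distinct numbers in $(0,0.3]$. Then $H_m(p_t)>0$ for every $w$ and every $m\ne w$. So all markets are regular, and only market 1, which has the largest volume, can dominate. Each $Z_m$ is then a single zero of $H_m$. In every state, therefore, all $M$ markets have a loyalty group. The observation in [1] that three unequal markets never all keep one does not extend to all parameters.

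***The biases $(0.3,0.35,0.7)$.*** Take $w=2$. Market 1 has a niche, as above. For market 3 we have $z_3^*>1/2$ and $H_3(1/2)<0$, so $H_3<0$ on $J$. Regularity holds because $H_3(z_3^*)=0.8\Phi(0.3)+0.2\Phi(0.7)-\Phi(0.35)>0$. When market 2 dominates, the class that mostly buys thus splits between markets 1 and 2, the class that mostly sells stays at market 2, and market 3 has no group. This is the pattern simulated in [1] for these biases at moderate $\beta$.

***Fair markets.*** A dominant fair market is neutral, so if the biases are distinct it leaves no loyalty group elsewhere. This confirms a form of the conjecture of [1], but both exact fairness and dominance are needed. If $M=2$, $\theta_w$ is slightly below $1/2$ and $\theta_m=0$, then $H_m(p_t)>0$ and a niche is forced. For the biases $(0.3,0.5)$, the biased market is regular with $H_2(p_t)<0$, so it can dominate and leave the fair market without loyal traders.

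## 6 Number of loyalty groups for general *M*

We can now settle the counting conjecture of [1] for generic biases and large intensity of choice.

**Theorem 4.** *For all sufficiently large $\beta$, every long memory steady state has*

*(a) at most $M+C-1$ loyalty groups if the volumes are distinct;*

*(b) at most $M+2$ loyalty groups if $C=2$ and the biases are distinct.*

*For all $M,C\ge2$ there is a non-empty open set of parameters at each point of which, for sufficiently large $\beta$, every long memory steady state has exactly $M+C-1$ loyalty groups.*

*Proof.* Part (a) follows from Theorem 3(a).

For (b), take a sequence as in (9). Suppose both classes have a group at $m$ and both have one at $k$. The affine functions $T_m(\cdot,\zeta_m)$ and $T_k(\cdot,\zeta_k)$ agree at $p_1$ and $p_2$, so they coincide. Evaluating them at $0$ and $1$ gives $\zeta_m=\zeta_k$ and $V_m(\zeta_m)=V_k(\zeta_m)$. At most two biases give the same value of $V$ at a given point. So at most two markets have two groups, and the total is at most $M+2$.

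The first example of Section 5.3 has $C$ groups at market 1 and one at each other market. It rests on finitely many strict inequalities, which persist under small changes of the parameters. ∎

The count in [1] associates fully developed coexistence with $M+C$ groups and several markets shared between classes. For generic biases and large $\beta$ such a state does not occur. Two classes can both be indifferent between two markets only if these offer the same trading probabilities, and so exactly one market is shared.

## 7 Summary and outlook

At large intensity of choice, traders who forget the markets they do not visit maximise their probability of trading. Because every trade involves one buyer and one seller, markets that keep a share must then have asymptotically the same buyer fraction, and hence the same volume. Macroscopic coexistence therefore needs a tie, such as the symmetric pair of markets studied in [4, 5, 6]. Loyalty is more robust. In the long memory limit any number of losing markets can keep a niche, with a share that is exponentially small in $\beta$.

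Several questions remain open. Our thresholds for $\beta$ are not explicit, and they may be large because $\Lambda$ grows only logarithmically in $\beta$. The theorems therefore do not cover the moderate values simulated in [1], where the counting conjecture is still unproved. We have also not determined which steady states are dynamically stable, or which are selected by a finite population. Theorem 3 supplies the list of candidates for such an analysis.

## A Stationary law of a single trader

Write $\mathcal K$ for the transition operator of (3). From (5) and $uS\le\kappa S^2+u^2/(4\kappa)$ we have

$$\mathbb Ee^{uS_m}\le2e^{u^2/(4\kappa)}.\tag{18}$$

*Proof of Lemma 1.* Start the chain at zero and let $Y_n=\mathbb Ee^{|A(n)|/r}$. By (18) and Jensen's inequality, $Y_{n+1}\le e^{R_0}Y_n^{1-r}$, so $Y_n\le e^{R_0/r}$. The chain is Feller, so a limit point of its time-averaged laws is stationary and obeys the same bound.

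Uniqueness follows by a classical argument for contracting learning models; compare [12]. Apply the same sequence of choices and scores to two starting points $A$ and $A'$. After $n$ rounds their $\ell^1$ distance is $(1-r)^n\|A-A'\|_1$. Since $\log g_m$ is $2\beta$-Lipschitz, the likelihood ratio of the two laws of this sequence lies between $e^{\pm2\beta\|A-A'\|_1/r}$ at every horizon. The two laws of the infinite sequence are therefore equivalent. If the time averages of a bounded Lipschitz function converge almost surely to a constant from $A$, they do so from $A'$, with the same limit. By the ergodic theorem all ergodic stationary laws coincide, and so the stationary law is unique.

The score laws are continuous in $z$ in total variation, so tightness and uniqueness give weak continuity of $\nu$. It remains to check that $\nu(D_m=d)=0$. Run the stationary chain for $n$ rounds. If round $i$ is the last with a positive score, the event $D_m(A(n))=d$ requires that score to take a single value, determined by the earlier history and the market chosen. This has probability zero. All $n$ scores vanish with probability at most $(1-\kappa)^n$, which tends to zero. ∎

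*Proof of Lemma 2.* Drop the class index and write $\mathcal P_j=\mathcal P_j(p_c,z_j)\ge\kappa$. Let $\Gamma(A)=(\mathcal P_jg_j(A))_j$. Here $\beta d=\frac13\beta^{2/3}\log\beta$, so $\beta e^{-\beta d}=o(1)$.

By (6), on the closed convex set $\overline U_m$ we have $\Gamma=\mathcal P_me_m+O(e^{-\beta d})$, and the derivative of $\Gamma$ is $O(\beta e^{-\beta d})$. For large $\beta$, $\Gamma$ therefore maps $\overline U_m$ into $U_m$ and contracts Euclidean distances by a factor at most $1/2$. Its fixed point $A^m=\mathcal P_me_m+O(e^{-\beta d})$ satisfies (8).

Let $\psi$ be smooth with compact support. Taylor's formula gives

$$\mathcal K\psi-\psi=r\,\nabla\psi\cdot(\Gamma(A)-A)+o(r)+O\big(r^2(1+|A|^2)\big),$$

where the uniform $o(r)$ term accounts for the convergence of the buyer fractions. Integrate against the stationary law, divide by $r$ and let $r\to0$, using the moment bound of Lemma 1. The limit law $\nu$ satisfies

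$$\int\nabla\psi\cdot(\Gamma(A)-A)\,d\nu=0.$$

By Lemma 1 and the bound on $\omega_0$ in Theorem 1, $\nu$ is carried by the disjoint compact sets $\overline U_m\cap\{|A|\le R_0\}$. Choose $\psi$ equal to $\|A-A^m\|_2^2$ near the $m$-th set, for each $m$. On that set the integrand is at most $-\|A-A^m\|_2^2$. Hence $\nu$ is carried by the points $A^m$. These are not on the boundaries $\{D_m=d\}$, so the weights converge. ∎

## B Transitions between peaks

We prove Theorem 1. All estimates are for $\beta\to\infty$ and are uniform in $r$ and the score laws. Put $\rho_m=\log(1/q_m)$, which lies in $[\kappa,\log(1/\kappa)]$ by (5). Since $r\le\lambda\le2r$ and $\beta^{1/3}\le\ell\le\beta$, we have

$$\Lambda\to\infty,\qquad d\to0,\qquad\beta d\to\infty,\qquad\frac{\log\log\ell}{r}=o(\Lambda).$$

### Leaving a market is rare

Fix $\epsilon\in(0,\kappa/4)$ and a market $k$. Define

$$\gamma=\rho_k-\epsilon,\qquad\alpha=\frac\gamma\lambda,\qquad f(u)=\left(\frac d{\max\{u,d\}}\right)^{\alpha},\qquad F(A)=f(D_k(A)).$$

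**Lemma 3.** *For large $\beta$, $\mathcal KF\le F+\eta\mathbf 1_{U_k}$ with $\eta=e^{-\gamma\Lambda+o(\Lambda)}$.*

*Proof.* Outside $U_k$ we have $F=1\ge\mathcal KF$. If $D_k(A)=u>d$, then (6) gives

$$\mathcal KF(A)\le\Psi(u):=\mathbb Ef\big((1-r)u+rS_k\big)+e^{-\beta u}\sum_{j\ne k}\mathbb Ef\big((1-r)u-rS_j\big).$$

We will find $d_1=d_1(\epsilon,\kappa)>0$ such that $\Psi\le f$ on $(d,d_1]$ for large $\beta$. Since $\Psi$ is non-increasing, the lemma then holds with $\eta=f(d_1)=e^{-\gamma\Lambda+o(\Lambda)}$.

Let $d<u\le d_1$. We have $(1-r)^{-\alpha}=e^\gamma$ and $\alpha\ge\kappa/(4r)$, and $(1+rx)^{1/r}\ge1+x$ for $x\geq0$. So the first term of $\Psi(u)$, divided by $f(u)$, is at most

$$e^\gamma\,\mathbb E(1+rS_k/u)^{-\alpha}\le e^\gamma\,\mathbb E(1+S_k/d_1)^{-\kappa/4}\le e^\gamma\left(q_k+\frac{\sqrt{d_1}}\kappa+d_1^{\kappa/8}\right).$$

The last step separates the cases $S_k=0$, $0<S_k\le\sqrt{d_1}$ and $S_k>\sqrt{d_1}$. As $e^\gamma q_k=e^{-\epsilon}$ and $e^\gamma\le1/\kappa$, we can fix $d_1$ so that this is at most $e^{-\epsilon/2}$.

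For the second term we claim that, for large $\beta$,

$$\frac{\mathbb Ef((1-r)u-rS_j)}{f(u)}\le e^{\beta u/2}.\tag{19}$$

If $\ell=r\beta$, use $f\le1$. The left side is at most $(u/d)^\alpha\le e^{\alpha u/d}$, and $\alpha/d\le\gamma\beta/\log\ell\le\beta/2$.

If $\ell=\beta^{1/3}$, use that $f((1-r)u)\le e^\gamma f(u)$, that $\log f$ is $(\alpha/d)$-Lipschitz and that $\alpha r\le\gamma$. By (18) the left side is at most

$$e^\gamma\,\mathbb Ee^{\gamma S_j/d}\le2e^\gamma e^{\gamma^2/(4\kappa d^2)}.$$

This is at most $e^{\beta d/2}$, because $\beta d^3=\log^3\ell\to\infty$. So (19) holds in both cases.

Altogether $\Psi(u)/f(u)\le e^{-\epsilon/2}+Me^{-\beta d/2}\le1$ for large $\beta$. ∎

### Transition paths

Let $R=\log^2\ell$. Say that market $m$ *leads* if $A_m=\max_jA_j$. In that case $g_m\ge1/M$, and $m$ still leads after a visit to $m$.

**Lemma 4.** *Start the chain at a point with $|A|\le R$.*

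*(i) If $k$ leads, then $D_k\ge1/2$ after $n_1=o(\Lambda)$ rounds, with probability at least $e^{-o(\Lambda)}$.*

*(ii) If $m\ne k$ leads, then $D_k\ge1/2$ after $n=O(\Lambda)$ rounds, with probability at least $e^{-\rho_m\Lambda-o(\Lambda)}$.*

*The times $n_1$ and $n$ depend only on $\beta$ and $r$.*

*Proof.* (i) Visit $k$ and score in $[1,2]$ for $n_1=\lceil\log(4R)/\lambda\rceil$ rounds. This has probability at least $(\kappa/M)^{n_1}$. Since $D_k\ge-R$ initially, at the end $D_k\ge1-(1-r)^{n_1}(1+R)\ge1/2$. The bound $|A|\le R$ is preserved.

(ii) The path has four stages.

*Stage 1.* Apply (i) to market $m$, so that $D_m\ge1/2$ and $|A|\le R$.

*Stage 2.* Visit $m$ and score zero for $\lceil\log(R\ell)/\lambda\rceil=\Lambda+o(\Lambda)$ rounds. This only rescales $A$, and it ends with $|A|\le1/\ell$. During the first $\lfloor\log(1/(2d))/\lambda\rfloor=\Lambda-o(\Lambda)$ rounds we have $D_m\ge d$, so $g_m\ge1-Me^{-\beta d}=1-o(1)$. In the remaining $o(\Lambda)$ rounds, $g_m\ge1/M$. The stage has probability at least $e^{-\rho_m\Lambda-o(\Lambda)}$.

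*Stage 3.* Put $s=\sqrt{\beta/\ell}\ge1$. Visit $k$ and score at least $s$ for $n_3=\lceil1/(rs\ell)\rceil$ rounds. The other attractions are at most $1/\ell$, so $g_k\ge e^{-s^2}/M$. By (5) each round has probability at least $e^{-O(s^2)}$. Since $\ell\ge r\beta$ and $\ell^3\ge\beta$,

$$n_3s^2\le\frac\beta\ell+\frac1r\sqrt{\frac\beta{\ell^3}}\le\frac2r=o(\Lambda).$$

So the stage lasts $o(\Lambda)$ rounds and has probability at least $e^{-o(\Lambda)}$. At its end $k$ leads, because for $j\ne k$

$$A_k\ge n_3rs(1-r)^{n_3}\ge(1-r)^{n_3}/\ell\ge A_j.$$

*Stage 4.* Repeat the rounds of (i) at market $k$. To reach $D_k\ge1/2$ they require only that $k$ leads and $D_k\ge-R$, and both hold. ∎

### Balancing the transitions

*Proof of Theorem 1.* Let $X$ be a set disjoint from $U_k$. Suppose that from every point of $X$ the chain satisfies $D_k\ge1/2$ at time $n$ with probability at least $P$. By Lemma 3 the function

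$$F+\eta\sum_{i=0}^{n-1}\mathcal K^i\mathbf 1_{U_k}-\mathcal K^nF$$

is non-negative everywhere. It is at least $P/2$ on $X$, because $F=1$ on $X$ and $F\le(2d)^\alpha\le1/2$ where $D_k\ge1/2$. By stationarity its integral against $\nu$ is $n\eta\omega_k$. Therefore

$$\nu(X)\le\frac{2n\eta\,\omega_k}P.\tag{20}$$

Lemma 1 also gives $\nu(|A|>R)\le\vartheta:=e^{-\Lambda(\log\ell)/2}$ for large $\beta$.

First let $X$ consist of the points outside $\bigcup_mU_m$ where $|A|\le R$ and $k$ leads. Apply (20) with Lemma 4(i), and sum over $k$. Since $\gamma\ge3\kappa/4$,

$$\omega_0\le e^{-3\kappa\Lambda/4+o(\Lambda)}+\vartheta\le e^{-\kappa\Lambda/2}.$$

Next let $X=U_m\cap\{|A|\le R\}$ with $m\ne k$. Market $m$ leads on $X$, so Lemma 4(ii) gives

$$\omega_m\le\omega_k\,e^{(\rho_m-\rho_k+\epsilon+o(1))\Lambda}+\vartheta.\tag{21}$$

The largest weight is at least $1/(2M)$. Using it on the left of (21) shows that every market has weight at least $e^{-O(\Lambda)}$. Hence $\vartheta\le\omega_m/2$ for all $m$, and $\vartheta$ can be absorbed into the left side. Exchanging $m$ and $k$, and recalling that $\epsilon$ is arbitrary, we obtain (7).

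Finally, (6) gives $|g_m-\mathbf 1_{U_m}|\le Me^{-\beta d}$ on $\bigcup_kU_k$, which proves the bound on $|\bar g_m-\omega_m|$. ∎

## C Construction of the steady states

We prove the existence assertions of Theorem 3. We use the Poincaré–Miranda theorem [13]: a continuous map from a box in $\mathbb R^M$ to $\mathbb R^M$ has a zero if, for each $m$, its $m$-th component is non-negative on one of the two faces perpendicular to the $m$-th axis and non-positive on the other.

We first take $\beta$ large, and then $r$ small depending on $\beta$. Error terms refer to this order of limits. They are uniform on the boxes below, because any sequence of points and laws with $r\to0$ has a subsequence to which Lemma 2, and hence (16), applies.

### A regular market

Assume $t=C$ and $h=1$; the other case follows by exchanging buyers and sellers. Fix $\zeta_m\in Z_m$ for $m\ne w$ and put $\zeta_w=\bar p$. Call $m\ne w$ *deserted* if $\zeta_m=p_t$, and a *niche* otherwise.

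Every $m\ne w$ has $\zeta_m>\bar p$ and $H_m(\zeta_m)\le0$. By the monotonicity of (14), at $z=\zeta$ every class $c\ne h$ has a strictly higher trading probability at $w$ than anywhere else. Class $h$ has a strictly higher one at $w$ than at any deserted market. At a niche, regularity implies that $\zeta_m$ is interior to $J$ and that $H_m$ changes sign there.

Choose a box, independent of $\beta$ and $r$, with sides $[p_t-\delta_1,p_t]$ for deserted markets, $[\zeta_m-\delta_1,\zeta_m+\delta_1]$ for niches, and $[\bar p-\delta_2,\bar p+\delta_2]$ for $w$. Take first $\delta_1$ and then $\delta_2$ so small that:

- the strict preferences just described hold throughout the box;
- throughout the box, $z_m\in J$ for $m\ne w$, and class $t$ has strictly the lowest mean score at $w$;
- for each niche, $T_m(p_h,z_m)-T_w(p_h,z_w)$ is strictly positive on one $m$-face and strictly negative on the other.

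Let $\omega_{cm}=\nu_c(U_m)$ now denote the weights at finite $r$. For $m\ne w$ put $\xi_m(z)=\omega_{hm}/\omega_{hw}$, which is continuous by Lemma 1. By Theorem 1, as $r\to0$:

- $\omega_{cw}\to1$ for $c\ne h$;
- $\xi_m\to0$ if $m$ is deserted;
- $\xi_m\to\infty$ on one $m$-face and $\xi_m\to0$ on the other if $m$ is a niche.

On parts of the box class $h$ abandons $w$, and we lose control of the signs of $B$. We therefore modify $B$ there. With $\tau=e^{-\beta\mathcal P_w(p_t,z_w)}$, define

$$\tilde B_w=\bar p-z_w,\qquad\tilde B_m=\phi_t\tau(p_t-z_m)-\phi_h\xi_m(z_m-p_h)\quad(m\ne w).$$

Let $\Xi=\sum_{m\ne w}\xi_m$ and $K=M/(\phi_h(\bar p-p_h))$. Let $\chi(z)\in[0,1]$ be continuous, equal to $1$ where $\Xi\le K\tau$ and to $0$ where $\Xi\ge2K\tau$. Put

$$\hat B=\chi B+(1-\chi)\tilde B.$$

Where $\chi>0$ we have $\Omega=O(\tau)$ and $\omega_{hm}=\xi_m+o(\tau)$. There (16) gives $B_m=\tilde B_m+o(\tau)$ for $m\neq w$, and $B_w=\tilde B_w+O(\tau)$. On the whole box, therefore,

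$$\hat B_w=\bar p-z_w+O(\tau),\qquad\hat B_m=\tilde B_m+o(\tau)\quad(m\ne w).\tag{22}$$

We check the signs on the faces.

- The component $\hat B_w$ has opposite signs on the two $w$-faces.
- For a niche, $\hat B_m$ is positive on the face where $\xi_m\to0$ and negative on the face where $\xi_m\to\infty$.
- For a deserted market, $\hat B_m>0$ at $z_m=p_t-\delta_1$. At $z_m=p_t=p_C$, both $B_m$ and $\tilde B_m$ are non-positive by their definitions.

So $\hat B$ has a zero in the box. At this zero, (22) gives $\phi_h\xi_m(\bar p-p_h)\le\tau$ for all $m\ne w$. Hence $\Xi\le K\tau$ and $\chi=1$, and the zero is a true steady state, with $N_w=1-O(\tau)$.

Letting $r\to0$ along a subsequence gives a long memory steady state in the box that is dominated by $w$. The box can be taken arbitrarily small and the sets $Z_m$ are finite. By the part of Theorem 3 proved in Section 5.2, this state has the loyalty groups and shares associated with the chosen points $\zeta_m$.

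### A neutral market

Suppose $w$ is neutral and has the largest volume. Take the box with $|z_w-\bar p|\le\beta^{-2}$ and $|z_m-\bar p|\le\delta_1$ for $m\ne w$. For small $\delta_1$ and large $\beta$, every class has a higher trading probability at $w$ than elsewhere, by a margin that is uniform on the box. Thus $\omega_{cw}\to1$ as $r\to0$.

Neutrality gives $\tau_c=(1+o(1))\tau$ for all $c$. By (16),

$$B_w=\bar p-z_w+O(e^{-\kappa\beta}),\qquad B_m=\tau\,(\bar p-z_m+o(1))\quad(m\ne w).$$

The Poincaré–Miranda theorem now applies directly to $B$. Letting $r\to0$ along a subsequence gives a long memory steady state dominated by $w$. ∎
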